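# Learning over Multitask Graphs with Negative Self-Weights: Sharp Limits on Agent-Wise Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian-regularized diffusion strategy of Nassif, Vlaski, Richard, and Sayed keeps every agent within $O(\mu)$ of its limit point in mean square, provided the combination matrix is nonnegative. A weaker spectral condition already gives contraction and an $O(\mu)$ network average. This paper determines how far nonnegativity can be relaxed under that condition, for smooth $\lambda$-strongly convex costs and gradient noise of bounded variance. Let the self-weights be at least $-\nu$, and put $\nu_\star=\mu\lambda/(2-2\mu\lambda)$. For $\nu<\nu_\star$, every agent's error is bounded independently of the network size $N$. For $\nu_\star\le\nu\le1/9$ and fixed $\mu$, the worst-case error of an agent is $N^{\alpha+o(1)}$, with an explicit exponent $\alpha=1-\sqrt{\nu_\star/\nu}+O(\nu)$. The lower bound holds for every condition number above one, with bounded noise that is uncorrelated across agents. For scalar tasks with independent, stationary, additive noise, the answer depends on the tails. Gaussian noise gives a bound free of $N$. Student noise with $p>2$ degrees of freedom gives $O(N^{2/p})$, and this exponent is approached for sufficiently large condition numbers and small step-sizes.

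**Index Terms:** Multitask inference, diffusion strategy, negative combination weights, agent-wise error, lower bounds, numerical radius.

## I. Introduction

In a multitask network, each agent keeps and uses its own estimate. A guarantee on the network average is therefore of limited value unless it also protects the individual agents. Nassif, Vlaski, Richard, and Sayed [1] provide such protection for diffusion with step-size $\mu$, regularization strength $\eta$, and combination matrix $C=I-\mu\eta L$, where $L$ is the graph Laplacian. Extending the energy argument of [2], they bound the largest mean-square perturbation over the agents by $O(\mu)$. For noise of bounded variance, their constant involves neither the graph nor its size.

The analysis in [1], and its continuation in [3], requires $\|C\|\le1$ and $C\succeq0$ entrywise. Only the first condition is needed for contraction. The second enters through Jensen's inequality, and it can halve the admissible range of $\eta$. There are reasons to hope that it could be removed. Negative weights arise in optimal averaging designs [4], and Euclidean contraction arguments [5] depend on $C$ only through its spectrum. Recent analyses of decentralized stochastic gradient descent give small step-size expansions [6] and refine the dependence on the spectrum [7]. To our knowledge, none of these works determines what negative weights can do to a single agent.

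In this work we show that nonnegativity can be relaxed by about $\mu\lambda/2$ and no further. Beyond this margin, one agent's error can grow polynomially in $N$, although the contraction rate and the bound on the network average are unchanged. We find the exact exponent when the self-weights are at least $-1/9$. We also show that independence of the data does not restore the guarantee when the tails are polynomial.

Other fragilities of networks are known. High-order consensus can lose stability as the network grows [8], and an eigenvalue near $-1$ degrades gradient tracking even with positive weights [9]. Those effects are linear. The one studied here cannot occur for quadratic costs.

Several tools are borrowed. Conjugation by weights is Davies' method [10], and we derive a Hardy inequality from a Green function as in [11]. The nonlinearity is handled by the argument behind the circle criterion [12]. The square root in our exponent parallels the $L^p$ theory of Schrödinger semigroups [13]. For independent data we use Gremban's double cover [14] and a weighted Poincaré inequality [15]. The order $N^{2/p}$ is known to be extremal for the variance of general Lipschitz functions of Pareto variables [16]. Our contribution there is that a diffusion network can nearly attain it.

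**Notation.** The symbols $\preceq,\succeq$ denote entrywise inequalities, and $\le$ between symmetric matrices denotes the semidefinite order. The norm $\|\cdot\|$ is Euclidean or spectral. The numerical radius is $\mathrm{nr}(X)=\max|z^*Xz|$ over complex unit vectors; it satisfies $\|X\|\le2\,\mathrm{nr}(X)$ and $\mathrm{nr}(X\otimes I)=\mathrm{nr}(X)$. The letter $K$ denotes positive constants that do not depend on the network size. Symbols introduced in an appendix are local to it.

## II. Distributed Inference with Negative Self-Weights

### A. Problem formulation and adaptive strategy

Consider a connected graph on $N$ agents with symmetric nonnegative edge weights and Laplacian $L$. Agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$. To minimize $\sum_kJ_k(w_k)+\frac\eta2w^\top(L\otimes I_M)w$ with $\eta>0$, the strategy of [1] runs

$$
w_i=(C\otimes I_M)\,\mathrm{col}\{w_{k,i-1}-\mu\nabla J_k(w_{k,i-1})+\mu s_{k,i}\},\qquad C=[c_{k\ell}]=I-\mu\eta L,\tag{1}
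$$

from a deterministic initial point. Here $s_{k,i}$ is the gradient noise.

**Assumption 1** (Costs). Each $J_k$ is twice continuously differentiable with $\lambda I\le\nabla^2J_k\le\Lambda I$, where $0<\lambda<\Lambda$ and $\mu\Lambda\le1$. We write $\gamma=1-\mu\lambda$ and $\kappa=\Lambda/\lambda$.

**Assumption 2** (Gradient noise). Conditionally on the past, the $s_{k,i}$ have zero mean, are uncorrelated across agents, and have second moments at most $\sigma^2$, where $\sigma>0$.

**Assumption 3** (Relaxed combination matrix). We have $\mu\eta\lambda_{\max}(L)\le2$, and $c_{kk}\ge-\nu$ for all $k$.

Assumption 2 is the noise model of [1] without its relative component, so our lower bounds apply to that model as well. The case $\nu=0$ of Assumption 3 is Assumption 3 of [1]. Only the diagonal entries of $C$ can be negative.

### B. Summary of main results

The threshold is

$$
\nu_\star=\frac{1-\gamma}{2\gamma}\approx\frac{\mu\lambda}{2}.
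$$

Below it, the guarantee of [1] survives with a larger constant (Lemma 1). Above it, two effects combine. A nonquadratic cost converts a common fluctuation in the noise level into a common fluctuation in the mean. Negative self-weights then let the network collect the component of that fluctuation that alternates in time and concentrate it at a few agents. Theorem 1 gives the exact size of this effect.

A second mechanism needs no common fluctuation. With independent data, a large shock at any one of many agents can open a route to the same receiving agent. This leads to Theorem 2.

### C. Network limit point and error recursion

Since $\|C\|=1$, the noiseless recursion is a $\gamma$-contraction with a unique fixed point $w_\infty$ [1, Lemma 2]. The error $\tilde w_i=w_i-w_\infty$ obeys

$$
\tilde w_i=(C\otimes I_M)\big(F(\tilde w_{i-1})+\mu s_i\big),\tag{2}
$$

where $F$ acts agent by agent through $F_k(u)=u-\mu[\nabla J_k(w_{k,\infty}+u)-\nabla J_k(w_{k,\infty})]$. By the mean-value theorem, $F_k(u)=Du$ for a symmetric matrix $0\le D\le\gamma I$ that depends on $u$. Hence

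$$
\|F_k(u)\|^2\le\gamma\,u^\top F_k(u).\tag{3}
$$

Following [1], we study the steady-state mean-square perturbation

$$
\mathrm{MSP}_k=\limsup_{i\to\infty}\mathbb E\|\tilde w_{k,i}\|^2 .
$$

In all our constructions, every cost is minimized at zero. The fixed point, the regularized solution, and the individual tasks then coincide, so none of the error comes from regularization.

When the noise is additive and i.i.d. in time, contraction gives (2) a stationary solution, namely the mean-square limit of solutions started in the remote past. Its second moments are the $\mathrm{MSP}_k$.

## III. Agent-Wise Stability

### A. Regimes without growth

We first record what standard arguments give.

**Lemma 1** (Bounds free of the network size). *Under Assumptions 1–3:*

*(a) $\frac1N\sum_k\mathrm{MSP}_k\le\mu\sigma^2/\lambda$.*

*(b) If all costs are quadratic, then $\mathrm{MSP}_k\le M\mu\sigma^2/\lambda$ for every $k$.*

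*(c) If $\nu<\nu_\star$, then for every $k$,*

$$
\mathrm{MSP}_k\le\frac{(1+2\nu)^2\mu^2\sigma^2}{1-(1+2\nu)^2\gamma^2}.
$$

*Proof.* See Appendix A. ∎

Parts (a) and (b) hold for every $\nu$. Thus neither the network average nor a linearized model can reveal the growth established next.

### B. Threshold and growth exponent

For $0<\nu<1$, define $x,y>0$ by

$$
\cosh x=\frac{\gamma^{-1}-\nu}{1-\nu},\qquad\cosh y=\frac{1+\nu}{1-\nu}.\tag{4}
$$

Then $x\le y$ exactly when $\nu\ge\nu_\star$. To isolate an agent $o$, we weight the network by a power of its Green function. With $e_o$ the coordinate vector of $o$ and $\epsilon>0$, set

$$
G=(\epsilon I+\mu\eta L)^{-1}e_o,\qquad\Phi=\mathrm{diag}\{G_k^{\theta/2}\},\qquad C_\theta=\Phi C\Phi^{-1}.
$$

The entries of $G$ are positive because the graph is connected.

**Lemma 2** (Weighted numerical radius). *Under Assumption 3 with $0<\nu\le1/9$, for every $0<\theta<1$,*

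$$
\mathrm{nr}(C_\theta)\le\nu+(1-\nu)\cosh(\theta y)+\epsilon .\tag{5}
$$

*Proof.* See Appendix B. ∎

Fix $\lambda,\Lambda,\mu,\sigma,\nu$. Let $W(N)$ be the supremum of $\max_k\mathrm{MSP}_k$ over all instances of (1) with at most $N$ agents that satisfy Assumptions 1–3.

**Theorem 1** (Exact worst-agent exponent). *If $\nu_\star\le\nu\le1/9$, then*

$$
\boxed{\;\lim_{N\to\infty}\frac{\ln W(N)}{\ln N}=\alpha\triangleq1-\frac xy=1-\frac{\operatorname{arsinh}\sqrt{\nu_\star/(1-\nu)}}{\operatorname{arsinh}\sqrt{\nu/(1-\nu)}}\;}\tag{6}
$$

*The lower bound uses $M=1$, two fixed smooth costs with bounded third derivatives, and additive noise with $|s_{k,i}|\le\sigma$. The noise can be chosen in either of two ways:*

*(i) i.i.d. in time and uncorrelated across agents;*

*(ii) independent across both agents and time, with a deterministic time-varying variance.*

*In case (ii), the lower bound holds even for the squared mean error $\limsup_i(\mathbb E\tilde w_{k,i})^2$.*

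*Proof.* See Appendix C. ∎

Expanding (6) gives $\alpha=1-\sqrt{\nu_\star/\nu}+O(\nu)$. Self-weights near $-2\mu\lambda$ therefore already allow growth close to $\sqrt N$.

Since $W$ is nondecreasing in $\nu$, every fixed $\nu>0$ allows an exponent of $1-O(\sqrt{\mu\lambda})$ for small $\mu$. Under the spectral condition alone, the trivial bound $N\mu\sigma^2/\lambda$ from Lemma 1(a) thus has nearly the right exponent.

The order of limits matters. Here $\mu$ is fixed while $N$ grows, so there is no conflict with small step-size results for a fixed network.

### C. Independent stationary data

In Theorem 1, the noise levels of the agents vary together. We now remove this feature. Let $M=1$ and

$$
s_{k,i}=\sigma_k\zeta_{k,i},\qquad0\le\sigma_k\le1,\qquad\zeta_{k,i}\ \text{i.i.d. over }k\text{ and }i.\tag{7}
$$

**Theorem 2** (Effect of the noise tails). *Consider (7) under Assumptions 1 and 3.*

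*(a) If $\zeta$ is standard Gaussian, then $\mathrm{MSP}_k\le(1+9\kappa^2)\mu/\lambda$ for all $k$ and any $\nu$.*

*(b) If $\zeta$ is Student with $p>2$ degrees of freedom, then $\mathrm{MSP}_k\le K_p(1+9\kappa^2)\mu N^{2/p}/\lambda$ for all $k$ and any $\nu$, where $K_p$ depends only on $p$.*

*(c) For all $\lambda>0$, $p>2$, $\delta>0$, and $0<\nu\le1/9$, there exist $\Lambda$ and $\mu_0>0$ with the following property. For each fixed $\mu\le\mu_0$, there are instances with this Student noise and arbitrarily large $N$ such that*

$$
\max_k\mathrm{MSP}_k\ge N^{2/p-\delta}.
$$

*Their costs are smooth and even, with third derivatives bounded uniformly in $N$.*

*Proof.* See Appendix D. ∎

For $p>4$, these instances also meet the fourth-moment and Hessian smoothness conditions of [1]. Independence together with any fixed number of finite moments therefore cannot replace nonnegativity.

## IV. Illustration on a Binary Tree

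The threshold is already visible on a simple graph.

**Corollary 1** (Binary tree). *Consider complete binary trees with unit edge weights, and fix $\mu$ and $\eta$ with $(1+\nu_\star)/3<\mu\eta\le2/(3+2\sqrt2)$. With the costs and noise in (11) below, the root has $\mathrm{MSP}\ge N^{\alpha'-o(1)}$, where*

$$
\alpha'=1-\frac{2}{\ln2}\operatorname{arcosh}\frac{1+\gamma^{-1}-3\mu\eta}{2\sqrt2\,\mu\eta}>0 .
$$

*Proof.* See Appendix C. ∎

For $\mu\eta<(1+\nu_\star)/3$, Lemma 1(c) gives a bound free of $N$. At $\mu\eta=2/(3+2\sqrt2)$, the exponent $\alpha'$ equals (6) with $\nu=3\mu\eta-1$, so the binary tree is a worst case among all networks. The table evaluates the formulas at $\mu\lambda=10^{-3}$, with exponents rounded down.

| $\mu\eta$ | $1/3$ | $0.335$ | $0.340$ | $0.343$ |
|---|---|---|---|---|
| Smallest self-weight | $0$ | $-0.005$ | $-0.020$ | $-0.029$ |
| Root error for large $N$ | $\le\mu\sigma^2/\lambda$ | $\ge N^{0.08}$ | $\ge N^{0.42}$ | $\ge N^{0.82}$ |

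The network average is at most $\mu\sigma^2/\lambda$ in every column, and $\eta$ changes by less than three percent across the table.

## V. Conclusion

The nonnegativity condition of [1] is what protects individual agents in large networks, and it can be relaxed only by $\nu_\star\approx\mu\lambda/2$. For $\nu_\star\le\nu\le1/9$ and noise of bounded variance, we determined the exact exponent of the resulting loss. Our lower bounds are asymptotic in $N$, with constants that depend on $\mu$. We have not determined the exact exponent for $\nu>1/9$, nor whether growth can occur under (7) with bounded noise.

## Appendix A: Proof of Lemma 1

From (2), $\mathbb E\|\tilde w_i\|^2\le\gamma^2\mathbb E\|\tilde w_{i-1}\|^2+N\mu^2\sigma^2$. Since $1-\gamma^2\ge\mu\lambda$, this gives (a).

For quadratic costs, $F$ is linear with norm at most $\gamma$, and $\mathbb Es_is_i^\top\le\sigma^2I$. The matrix $\Sigma_i=\mathbb E\tilde w_i\tilde w_i^\top$ therefore satisfies $\|\Sigma_i\|\le\gamma^2\|\Sigma_{i-1}\|+\mu^2\sigma^2$. Taking the trace of a diagonal block gives (b).

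Finally, $\sum_\ell|c_{k\ell}|\le1+2\nu$. By Minkowski's inequality, $S_i=\max_k\mathbb E\|\tilde w_{k,i}\|^2$ satisfies $S_i\le(1+2\nu)^2(\gamma^2S_{i-1}+\mu^2\sigma^2)$. Since $1+2\nu_\star=1/\gamma$, this gives (c).

## Appendix B: Proof of Lemma 2

Put $t_{k\ell}=\frac12\ln(G_k/G_\ell)$, so that $C_\theta$ has entries $c_{k\ell}e^{\theta t_{k\ell}}$. Note that $y\le\ln2$, because $\cosh y\le5/4$.

*Step 1: a Hardy inequality.* The definition of $G$ gives $\sum_{\ell\ne k}c_{k\ell}G_\ell\le(1-c_{kk}+\epsilon)G_k$. Let $h_{k\ell}=(1+G_\ell/G_k)/2$. Then $\cosh^2t_{k\ell}=h_{k\ell}h_{\ell k}$, and so

$$
2\cosh(t_{k\ell})|z_k||z_\ell|\le h_{k\ell}|z_k|^2+h_{\ell k}|z_\ell|^2 .
$$

Summing over ordered pairs yields, for all $z\in\mathbb C^N$,

$$
\sum_{k\ne\ell}c_{k\ell}\cosh(t_{k\ell})|z_k||z_\ell|\le\sum_k(1-c_{kk}+\epsilon/2)|z_k|^2.\tag{8}
$$

*Step 2: scalar bounds.* Define

$$
R=\frac{\theta\sinh\theta y}{\sinh y},\qquad\tau=\cosh\theta y-R\cosh y,\qquad S=\theta\sqrt{\frac{1+\theta^2}{2}} .
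$$

Then $0<R\le\theta^2\le S\le1$. The ratio $\sinh\theta t/\sinh t$ decreases for $t>0$, so $\cosh\theta t-R\cosh t$ attains its maximum $\tau$ at $|t|=y$. Also $\tau\le1$, since

$$
\cosh\theta y-1=\sinh(\theta y)\tanh(\theta y/2)\le\theta\sinh\theta y\le R\cosh y .
$$

Therefore $0\le\cosh\theta t-\tau\le R\cosh t$ for all $t$. In particular, $0\le1-\tau\le R$.

Comparing power series, and using $t^2\le\frac12\cosh^2t$, we also have

$$
\sinh^2\theta t\le\theta^2\big[(1-\theta^2)t^2+\theta^2\sinh^2t\big]\le S^2\cosh^2t .
$$

For real $\varphi$, let $u=\cos\varphi$ and $R_u=\sqrt{u^2R^2+(1-u^2)S^2}\in[R,1]$. The two bounds combine into

$$
|\cosh(\theta t+\mathrm i\varphi)-\tau u|^2=u^2(\cosh\theta t-\tau)^2+(1-u^2)\sinh^2\theta t\le R_u^2\cosh^2t.\tag{9}
$$

*Step 3: the quadratic form.* The Hermitian part of $e^{\mathrm i\varphi}C_\theta$ has entries $c_{k\ell}\cosh(\theta t_{k\ell}+\mathrm i\varphi)$. Split off $\tau uC$, whose norm is at most $\tau|u|$, and apply (8) and (9) to the remainder. For a unit vector $z$,

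$$
\operatorname{Re}(e^{\mathrm i\varphi}z^*C_\theta z)\le\tau|u|+\sum_k\big[R_u(1-c_{kk})+u(1-\tau)c_{kk}\big]|z_k|^2+\epsilon .
$$

The bracket is nonincreasing in $c_{kk}$, because $1-\tau\le R_u$. Replacing $c_{kk}$ by $-\nu$ bounds the right side by $\psi(|u|)+\epsilon$, where

$$
\psi(u)=\big(\nu+(1-\nu)\tau\big)u+(1+\nu)R_u .
$$

By (4), $\psi(1)=\nu+(1-\nu)\cosh\theta y$. Since $S\ge R$, the function $\psi$ is concave on $[0,1]$. It remains to show that $\psi'(1)\ge0$.

We have

$$
\psi'(1)=\psi(1)-(1+\nu)S^2/R\ge(1-\nu)\big[\cosh\theta y-(S^2/R)\cosh y\big].
$$

With $f(v)=\sinh(v)/v$ and $v=2y$, the last bracket is nonnegative exactly when $f(\theta v)\ge\frac{1+\theta^2}2f(v)$. Using $1-\theta^{2n}\le n(1-\theta^2)$ in the power series of $f$,

$$
f(v)-f(\theta v)\le\frac{1-\theta^2}2\big(\cosh v-f(v)\big)\le\frac{1-\theta^2}2f(v).
$$

The last step holds because $v\coth v\le\frac{17}{15}\,2\ln2<2$. This proves (5).

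## Appendix C: Proofs of Theorem 1 and Corollary 1

### Upper bound

Fix an agent $o$ and $0<\theta<x/y$. By (4), we can choose $\epsilon\in(0,1)$, independently of the network, so that the right side $\rho$ of (5) satisfies $\gamma\rho<1$. Choose $\beta\in(\gamma\rho,1)$. We suppress the factors $\otimes I_M$.

For a horizon $T$, put

$$
P_i=\beta^{T-i}\Phi F(\tilde w_i),\qquad E_i=\beta^{T-i}\mu\Phi s_i .
$$

Multiply (3) by $G_k^\theta$, sum over the agents, and substitute (2). This gives

$$
\|P_i\|^2\le(\gamma/\beta)P_i^\top C_\theta P_{i-1}+\gamma P_i^\top C_\theta E_i .
$$

Let $P$ and $E$ stack these vectors over $1\le i\le T$. Parseval's identity, applied to the sequence $P$ extended by zeros, gives $\sum_{i=2}^TP_i^\top C_\theta P_{i-1}\le\rho\|P\|^2$. Summing over $i$ and using $\|C_\theta\|\le2\rho$, we obtain

$$
(1-\gamma\rho/\beta)\|P\|\le2\gamma\rho\big(\|P_0\|/\beta+\|E\|\big).
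$$

Now $P_0\to0$ as $T\to\infty$, and $\mathbb E\|E\|^2\le\mu^2\sigma^2(1-\beta^2)^{-1}\sum_kG_k^\theta$. Since $\Phi\tilde w_{T+1}=C_\theta(P_T+\mu\Phi s_{T+1})$, it follows that

$$
G_o^\theta\,\mathrm{MSP}_o\le K\sum_kG_k^\theta .
$$

The equation defining $G$ gives $\sum_kG_k=1/\epsilon$ and $G_o\ge1/3$. By concavity, $\sum_kG_k^\theta\le N^{1-\theta}\epsilon^{-\theta}$. Hence $W(N)\le KN^{1-\theta}$, and we let $\theta\uparrow x/y$.

### Lower bound

*Step 1: the network.* Fix a small $\delta>0$ and put $g=(1-\delta)(1-\nu)/2$. Take layers $j=0,\dots,r$ of sizes $n_j=\lceil n_0e^{2yj}\rceil$. Choose the integer $n_0$, independently of $r$, so large that each ratio $\sqrt{n_{j\pm1}/n_j}$ lies between $(1-\delta)e^{\pm y}$ and $(1+\delta)e^{\pm y}$.

Join every agent of layer $j$ to every agent of layer $j+1$, with $c_{k\ell}=g/\sqrt{n_jn_{j+1}}$. The off-diagonal row sum in layer $j$ is

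$$
d_j=g\Big(\sqrt{n_{j-1}/n_j}+\sqrt{n_{j+1}/n_j}\Big),\qquad n_{-1}=n_{r+1}=0 .
$$

By (4),

$$
d_j\le1+\nu\ \text{ for all }j,\qquad d_j\ge(1-\delta)^2(1+\nu)\ \text{ for }0<j<r,\qquad d_r\le\tfrac12 .\tag{10}
$$

Let $u_j$ be the normalized indicator of layer $j$. The off-diagonal part of $C$ is $g\sum_j(u_ju_{j+1}^\top+u_{j+1}u_j^\top)$, which has norm at most $2g\le1-\nu$. Thus $I-C\le2I$, and Assumption 3 holds.

The span of the $u_j$ is invariant under $C$. On it, $C$ acts as the tridiagonal matrix $T$ with diagonal entries $1-d_j$ and off-diagonal entries $g$. In particular, $\|T\|\le1$.

*Step 2: costs and noise.* Let $h(w)=\ln((1+e^w)/2)$, so that $h(0)=0$, $0<h'<1$, and $h''>0$. With independent uniform signs $\xi_i$ and $\varepsilon_{k,i}$, set

$$
J_k'(w)=\begin{cases}\lambda w+(\Lambda-\lambda)h(w),&k\text{ in layer }r,\\ \lambda w,&\text{otherwise,}\end{cases}\qquad s_{k,i}=\sigma\,\frac{1+\xi_i}2\,\varepsilon_{k,i}.\tag{11}
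$$

Assumptions 1 and 2 hold, the noise is of type (i), and $w_\infty=0$.

We work with the stationary solution. The agents of layer $r$ are equivalent by symmetry, and $N\le Kn_r$. Lemma 1(a) therefore gives $\mathbb Ew_{k,i}^2\le K$ in that layer. For such an agent $k$ and $t\ge0$, define

$$
b(t)=\mathbb E[h(w_{k,i})\xi_{i-t}],\qquad m(t)=\mathbb E[w_i\xi_{i-t}]\in\mathbb R^N .
$$

The scalar $b(t)$ does not depend on $k$. Fix an agent $o$ in layer $0$. The $\xi_i$ are orthonormal and $|h(w)|\le|w|$, so Bessel's inequality gives

$$
\sum_tb(t)^2\le K,\qquad\sum_tm_o(t)^2\le\mathbb E\big(\mathbb E[w_{o,i}\mid\xi]\big)^2\le\mathrm{MSP}_o.\tag{12}
$$

*Step 3: the last layer produces a common signal.* For $k$ in layer $r$, write $w_{k,i}=X+\frac{1+\xi_i}2Y$, where

$$
X=[CF(w_{i-1})]_k,\qquad Y=\mu\sigma\sum_\ell c_{k\ell}\varepsilon_{\ell,i}.
$$

The variables $X,Y,\xi_i$ are independent, and $\mathbb EX^2\le K$. Put $a=\mu\sigma c_{kk}\in[\mu\sigma/2,\mu\sigma]$. By conditional Jensen and Taylor's formula,

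$$
2b(0)=\mathbb E[h(X+Y)-h(X)]\ge\mathbb E[h(X+a\varepsilon_{k,i})-h(X)]\ge\frac{a^2}2\,\mathbb E\min_{|v-X|\le a}h''(v).
$$

With probability at least one half, $X$ lies in a bounded interval that does not depend on $r$. Hence $b(0)\ge1/K$.

Let $\hat b(z)=\sum_tb(t)z^t$, which belongs to the Hardy space $H^2$. Let $\Gamma$ be the arc $\{|z|=1,\ |z+1|\le\delta\}$, and let $\omega$ be its measure under normalized arc length. Subharmonicity of $\ln|\hat b|$, followed by Jensen's inequality on $\Gamma$ and on its complement, gives

$$
\ln b(0)^2\le\int\ln|\hat b|^2\le\omega\ln\Big(\frac1\omega\int_\Gamma|\hat b|^2\Big)+(1-\omega)\ln\frac K{1-\omega}.
$$

Therefore, uniformly in $r$,

$$
\int_\Gamma|\hat b|^2\ge1/K.\tag{13}
$$

*Step 4: the network concentrates that signal.* The noise has zero mean given the whole sequence $\xi$. Thus $m(0)=0$ and

$$
m(t+1)=C\big(\gamma m(t)-\mu(\Lambda-\lambda)\sqrt{n_r}\,b(t)u_r\big).
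$$

Take generating functions and use the formula for the corner entry of the inverse of a tridiagonal matrix. Almost everywhere on $|z|=1$,

$$
|\hat m_o(z)|=\frac{\mu(\Lambda-\lambda)}\gamma\sqrt{\frac{n_r}{n_0}}\;\frac{(\gamma g)^r\,|\hat b(z)|}{|\det(I-\gamma zT)|}.\tag{14}
$$

For $z\in\Gamma$, comparing eigenvalue by eigenvalue gives

$$
|\det(I-\gamma zT)|\le e^{(r+1)\delta/(1-\gamma)}\det(I+\gamma T).
$$

Define $x_\delta>0$ by $2\gamma g\cosh x_\delta=1+\gamma-\gamma(1-\delta)^2(1+\nu)$. Then $x_\delta\to x$ as $\delta\to0$.

The matrix $I+\gamma T$ is positive definite. Its first and last diagonal entries are at most $2$, and by (10) the others are at most $2\gamma g\cosh x_\delta$. Fischer's inequality, monotonicity of the determinant, and the tridiagonal Toeplitz determinant give

$$
\det(I+\gamma T)\le4(\gamma g)^{r-1}\frac{\sinh rx_\delta}{\sinh x_\delta}.
$$

Combining these bounds with (12)–(14) and Parseval's identity,

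$$
\mathrm{MSP}_o\ge\sum_tm_o(t)^2\ge K^{-1}\exp\Big(2r\Big[y-x_\delta-\frac\delta{1-\gamma}\Big]\Big).
$$

The network has $\Theta(e^{2yr})$ agents, and $W$ is nondecreasing. Letting $r\to\infty$ and then $\delta\to0$ proves (6).

*Step 5: noise of type (ii).* Start the same recursion from zero. For a fixed network, its iterates are uniformly bounded and approach the stationary solution. By (12) and the reverse Fatou lemma,

$$
\mathbb E\limsup_i\big(\mathbb E[w_{o,i}\mid\xi]\big)^2\ge\sum_tm_o(t)^2 .
$$

Some deterministic sequence $\xi$ therefore achieves this bound. Fixing that sequence in (11) gives noise of type (ii).

### The binary tree

Let the layers be the levels of the tree, with the root in layer $0$. The adjacency matrix has norm at most $2\sqrt2$, by the Schur test with weights $2^{-j/2}$. Hence $\lambda_{\max}(L)\le3+2\sqrt2$, and the spectral condition holds.

The span of the level indicators is invariant, and all leaves are equivalent under automorphisms. We have $n_j=2^j$, $g=\sqrt2\mu\eta$, $d_j=3\mu\eta$ for $0<j<r$, and $d_r=\mu\eta\le1/2$. Steps 2–4 now apply with $y$ replaced by $\frac12\ln2$ and $x_\delta$ replaced by the solution $x'$ of $2\gamma g\cosh x'=1+\gamma-3\gamma\mu\eta$. This proves Corollary 1.

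## Appendix D: Proof of Theorem 2

### Parts (a) and (b)

We use the following inequality [15]. If $\zeta$ has zero mean, finite variance, and a positive density $f$ on $\mathbb R$, then every Lipschitz function $g$ satisfies

$$
\operatorname{Var}g(\zeta)\le\mathbb E[\tau(\zeta)g'(\zeta)^2],\qquad\tau(v)=\frac1{f(v)}\int_v^\infty tf(t)\,dt .
$$

For the Gaussian law, $\tau=1$. For the Student law, $\tau(v)=(p+v^2)/(p-1)$.

The gradient of $\tilde w_{k,i}$ with respect to $(\zeta_{\ell,i-t})_\ell$ has norm at most $\mu\gamma^t$. The Efron–Stein inequality thus gives

$$
\operatorname{Var}\tilde w_{k,i}\le V\triangleq\frac\mu\lambda\,\mathbb E\max_{\ell\le N}\tau(\zeta_{\ell,1}),
$$

and the bound passes to the stationary solution. In the Gaussian case, $V=\mu/\lambda$. In the Student case, a union bound on the tails gives $V\le K_p\mu N^{2/p}/\lambda$.

Let $m$ be the stationary mean and $\psi=\mathbb EF(\tilde w_i)$, so that $m=C\psi$. Since $J_k'$ is $\Lambda$-Lipschitz, we can write $\psi_k=D_km_k+\mu e_k$ with $D_k\in[0,\gamma]$ and $|e_k|\le\Lambda\sqrt V$.

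Choose $k$ maximizing $|\psi_k|$, and suppose that $\psi_k\ge0$; the other case is symmetric. Then $m_k=\psi_k-\mu\eta(L\psi)_k\le\psi_k$, so $\psi_k\le\gamma\psi_k+\mu\Lambda\sqrt V$. Hence $\|\psi\|_\infty\le\kappa\sqrt V$. The spectral condition forces $c_{kk}\ge-1$, so $\|m\|_\infty\le3\kappa\sqrt V$. Adding the variance and the squared mean proves (a) and (b).

### Part (c)

Dividing the costs, the noise, and $\eta$ by $\lambda$, and multiplying $\mu$ by $\lambda$, we may assume that $\gamma=1-\mu$. This rescales the noise by a fixed constant.

Let $q=1/100$. Choose an integer $b$ so large that

$$
b^{1/p}q>1,\qquad\frac{\ln(b^{2/p}q^2)}{\ln(b/q)}>\frac2p-\delta,\tag{15}
$$

and put $\epsilon=q\nu/(4(b+1))$. Every smallness requirement on $\mu$ below depends only on $b$ and $\nu$.

*Step 1: the network.* Take a complete $b$-ary tree of height $r$, with leaves at height $0$. Index each edge by its lower endpoint $a$, and let $(Bv)_a=v_a-v_{\mathrm{parent}(a)}$.

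Create one *site* for each vertex and each edge. Add idle sites until there are $n=\lceil(b/q)^r/\mu\rceil$ sites. Assign the scale $\omega_a=q^j$ to a vertex at height $j$ and to the edge above it, and the scale $q^r$ to idle sites. On vertex, edge, and idle sites, define

$$
U=\begin{bmatrix}I-\epsilon^2B^\top B&\epsilon B^\top&0\\ \epsilon B&0&0\\0&0&0\end{bmatrix}.
$$

Its non-idle block is $I-[\epsilon B,-I]^\top[\epsilon B,-I]$. Since $\epsilon^2\|B\|^2\le2(b+1)\epsilon^2\le1$, we have $\|U\|\le1$. The diagonal of $U$ lies in $[0,1]$.

Let $L_0$ be the Laplacian with edge weights $|U_{aa'}|$, $a\ne a'$. Its degrees are at most $2(b+1)\epsilon=q\nu/2$. With $\Pi=\mathbf 1\mathbf 1^\top/n$, set

$$
P=(1-\nu)I-L_0,\qquad Q=P+\nu\Pi,\qquad C=\frac12\begin{bmatrix}Q-U&Q+U\\Q+U&Q-U\end{bmatrix}.
$$

Each site thus carries two agents, denoted $+$ and $-$, and $N=2n$.

The matrix $P$ is nonnegative and $Q$ is doubly stochastic. The matrix $C$ is symmetric, with unit row sums, positive off-diagonal entries, and diagonal entries at least $-\nu$. It acts as $Q$ on sums of the two copies and as $-U$ on their differences. Hence $I-C$ is a graph Laplacian, $\|C\|=1$, and Assumption 3 holds.

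*Step 2: costs and noise.* Fix a smooth, odd, nondecreasing function $\chi$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. Put $A=(r^2b^r)^{1/p}$. Agents at vertex and idle sites have cost $w^2/2$. Both agents at edge $a$ have

$$
J'(w)=w+\frac{qA\omega_a}\epsilon\,\chi\Big(\frac w{\epsilon A\omega_a}\Big).
$$

Assumption 1 holds with $\Lambda=1+q\|\chi'\|_\infty/\epsilon^2$ and $\mu\le1/\Lambda$. The third derivatives are uniformly bounded, because $A\omega_a\ge1$. Only the $+$ agents at the leaves receive noise, with $\sigma_k=1$.

*Step 3: reduced dynamics.* Let $u_i=(w_i^+ + w_i^-)/(2A)$. Let $v_i$ and $m_i$ be the vertex and edge parts of $(-1)^i(w_i^+-w_i^-)/(2A)$, and put $e_i=(-1)^{i-1}\mu s_i^+/(2A)$. At edge $a$, define

$$
\phi_{a,i}=\frac12\sum_\pm\chi\Big(\frac{m_{a,i}\pm u_{a,i}}{\epsilon\omega_a}\Big)\in[-1,1],\tag{16}
$$

and set $\phi_{\mathrm{root},i}=0$. With products taken entrywise, write

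$$
v_i'=\gamma v_{i-1}+e_i,\qquad m_i'=\gamma m_{i-1}-(\mu q/\epsilon)\,\omega\phi_{i-1}.
$$

Since $\chi$ is odd, recursion (1) gives

$$
m_i=\epsilon Bv_i',\qquad v_i=v_i'-\epsilon^2B^\top Bv_i'+\epsilon B^\top m_i' .
$$

Therefore $z_i\triangleq v_i+\epsilon B^\top m_i$ equals $v_i'+\epsilon B^\top m_i'$. The variables $Z_{a,i}=z_{a,i}/\omega_a$ satisfy exactly

$$
Z_{a,i}=\gamma Z_{a,i-1}+\mu\Big(\sum_{c\text{ child of }a}\phi_{c,i-1}-q\phi_{a,i-1}\Big)+e_{a,i}.\tag{17}
$$

Call an input *isolated* on a time window containing $0$ if $e_{a_0,0}\in[1,3/2]$ at one leaf $a_0$, and $|e_{a,i}|\le\mu^2$ for every other leaf–time pair in the window. In Steps 4 and 5, the input is isolated and the state just before the window is zero.

*Step 4: error bounds.* Let $\|v\|_\omega=\max_a|v_a|/\omega_a$. The induced norms satisfy $\|B\|_\omega\le2$ and $\|B^\top\|_\omega\le(b+1)/q$. Hence $\epsilon^2\|B^\top B\|_\omega\le q\nu^2/(8(b+1))$.

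From (17), $\|z_i\|_\omega\le b+2$. Since $v_i=z_i-\epsilon^2B^\top Bv_i'$, induction gives $\|v_i\|_\omega\le b+3$ and $\|v_i-z_i\|_\omega\le q/8$. For small $\mu$, (17) then gives $\|v_i'-z_i\|_\omega\le q/8+\mu(b+1)\le q/4$. Consequently,

$$
\|m_i/\epsilon-Bz_i\|_\omega\le q/2 .
$$

Each $F_k$ is odd and $\gamma$-Lipschitz, so $|u_i|\preceq Q(\gamma|u_{i-1}|+|e_i|)$. The scales of sites adjacent in $L_0$ differ by a factor of at most $1/q$, so $P\omega\preceq(1-\nu/2)\omega$. Moreover, $Q^t\preceq P^t+\Pi$, and the leaf indicator satisfies $\mathbf 1_{\rm leaves}\preceq\omega$ and $\Pi\mathbf 1_{\rm leaves}\preceq\mu\omega$. Summing the contributions of the inputs,

$$
\|u_i\|_\omega\le4\mu+2(1-\nu/2)^i\,\mathbb 1\{i\ge0\}.
$$

Choose $i_0$ with $2(1-\nu/2)^{i_0}\le\epsilon q/4$, and take $\mu\le\epsilon q/16$. We conclude:

$$
\text{for }i\notin[0,i_0),\text{ both arguments of }\chi\text{ in (16) are within }q\text{ of }Z_{a,i}-qZ_{\mathrm{parent}(a),i}.\tag{18}
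$$

*Step 5: the shock reaches the root.* For $i<0$, induction with (17) and (18) gives $|Z_{a,i}|\le\mu$ and $\phi_{a,i}=0$. After the shock at time $0$, each step changes each $Z_a$ by at most $\mu(2b+4)$. For small $\mu$, we therefore have $Z_{a_0,i_0}\in[1-q,2]$ and $|Z_{a,i_0}|\le q$ for $a\ne a_0$.

Let $a_0,\dots,a_r$ be the path to the root. We claim that for $i\ge i_0$,

$$
|Z_{a,i}|\le q\ \text{ off the path},\qquad-2q\le Z_{a,i}\le2\ \text{ on the path}.
$$

If this holds at time $i$, then (18) gives $\phi_{a,i}=0$ off the path and $\phi_{a,i}\in[0,1]$ on it, because $5q<1/8$. By (17), the next value of $Z_a$ is a convex combination of its current value and a number that lies in $[-\mu,\mu]$ off the path and in $[-q-\mu,1+\mu]$ on it. The claim follows by induction.

Put $Y_{j,i}=Z_{a_j,i}+2q\ge0$. With $\phi_{a_{-1},i}=0$, we have for $i\ge i_0$

$$
Y_{j,i+1}\ge\gamma Y_{j,i}+\mu\phi_{a_{j-1},i}.
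$$

For $j<r$, the inequality $Y_{j,i}\ge1/3$ implies $\phi_{a_j,i}=1$, because $1/3-5q>1/4$.

For small $\mu$, there is an integer $d$ with $\gamma^d\in[0.6,0.65]$. We show by induction that $Y_j\ge1/3$ throughout $[i_0+jd,\,i_0+(j+2)d]$. For $j=0$, this follows from $Y_{0,i_0}\ge1$ and $\gamma^{2d}\ge0.36$.

Suppose that it holds for $j$ on $[t,t+2d]$. Then $Y_{j+1,t+s}\ge1-\gamma^s$ for $0\le s\le2d$, which is at least $0.35$ when $s\ge d$. For $2d\le s\le3d$, we have $Y_{j+1,t+s}\ge0.6(1-0.65^2)>1/3$. This completes the induction.

At time $T=i_0+rd$, Step 4 now shows that both root agents satisfy

$$
|w_T|\ge Aq^r(1/3-4q)\ge Aq^r/4.\tag{19}
$$

*Step 6: probability of an isolated input.* Consider the window of $r^2$ times ending at $T$. It contains time $0$ when $r$ is large. Student tails give

$$
\mathbb P(|e_{a,i}|>\mu^2)\le KA^{-p},\qquad\mathbb P(e_{a,0}\in[1,3/2])\ge A^{-p}/K .
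$$

The events corresponding to different leaves $a_0$ are disjoint, and $A^p=r^2b^r$. For large $r$, the input is therefore isolated with probability at least

$$
b^r\,\frac{A^{-p}}K\,(1-KA^{-p})^{r^2b^r}\ge\frac1{K'r^2}.
$$

The stationary state before the window is independent of this event. By Lemma 1(a), its norm is at most $K\sqrt N$ with probability at least one half. By contraction, its effect at time $T$ is then at most $K\gamma^{r^2}\sqrt N$, which tends to zero, whereas $Aq^r\to\infty$. Together with (19), this gives

$$
\mathrm{MSP}_{\rm root}\ge\frac{(b^{2/p}q^2)^r}{Kr^2}.
$$

Since $N=\Theta((b/q)^r)$, condition (15) shows that this exceeds $N^{2/p-\delta}$ for all large $r$.
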